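# FINITE CONVERGENCE OF CONVEX MINIMIZATION PROCESSES: A SHORT PROOF FOR A SHARP MINIMUM AND A COUNTEREXAMPLE FOR A SMOOTH MINIMUM WITH A SHARP DERIVATIVE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Two examples show what can and what cannot be expected. Take first $f(x)=\gamma|x|$ on $\mathbb R^n$, where $\gamma>0$. For $\alpha>0$ let $Px$ be the minimizer of $\frac12|z-x|^2+\alpha f(z)$ over $z$. A direct computation gives

$$Px=0\ \text{ if } |x|\le\alpha\gamma,\qquad Px=x-\alpha\gamma\frac{x}{|x|}\ \text{ if } |x|>\alpha\gamma. \tag{1.1}$$

Thus $P$ sends a whole ball to the solution and moves every other point toward it by the radius of that ball. The iteration $x^{k+1}=Px^k$ reaches the solution in $\lceil |x^0|/(\alpha\gamma)\rceil$ steps. A trajectory of $\dot x+x=Px$ travels with speed $\alpha\gamma$ until it enters the ball, and from then on $x+\dot x=0$.

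Now take $f(x)=|x|^{1+\nu}$ with $0<\nu<1$. The point $y=Px$ lies on the segment $[0,x]$ and satisfies

$$|y|+\alpha(1+\nu)|y|^\nu=|x|. \tag{1.2}$$

Hence $Px\ne0$ whenever $x\neq0$. Along a trajectory of $\dot x+x=Px$ we have $|\dot x|\le|x|$, so $|x(t)|\ge|x(t_0)|e^{-(t-t_0)}$. Started away from the origin, neither process ever produces the solution.

Antipin [1] states four finite convergence theorems for convex problems. They concern the proximal method and the gradient projection method, each in continuous and in discrete time. All four cover a sharp minimum, as in the first example. Theorems 1–3 of [1] also claim the case of growth of order $1+\nu$, as in the second. **That additional claim is false**, so these three theorems cannot be proved as printed. Section 6 refutes it for all three by a single example.

For a sharp minimum we prove all four theorems in full, keeping their numbering. The proofs rest on one observation: at any sharp convex minimum, the proximal operator approaches the solution set at least as fast as in (1.1). This follows from the triangle inequality and nonexpansiveness. A gradient projection step is then treated as a proximal step for a linear function.

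In [1] each theorem is obtained by integrating or summing an energy inequality, deducing that the velocity becomes small, and contradicting a lower bound for the velocity. Our proofs of Theorems 1, 3 and 4 need none of these steps. Only Theorem 2 retains an energy inequality. The conclusions also become stronger: Theorems 1 and 4 acquire best possible bounds on the time, Theorem 2 needs no Hölder condition, and Theorem 4 admits the step $\alpha=2/L$. The bound in Theorem 3 is already known (see Section 5).

## 2. SHARP MINIMA AND THE TWO OPERATORS

We study the problem

$$f^*=\min\{f(x):x\in Q\}, \tag{2.1}$$

where $Q\subset\mathbb R^n$ is closed and convex, $f:\mathbb R^n\to\mathbb R$ is convex, and the solution set $X^*$ is nonempty. These assumptions are in force throughout. For the proximal method it is enough that $f$ be convex and lower semicontinuous on $Q$.

Write $\pi x$ for the projection of $x$ onto $X^*$, and put $d(x)=|x-\pi x|$ and $a_+=\max\{a,0\}$. As in Polyak [2] and Ferris [3], the minimum is called *sharp* if, for some $\gamma>0$,

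$$f(z)-f^*\ge\gamma\,d(z)\qquad(z\in Q). \tag{2.2}$$

Antipin's *smooth minimum with a sharp derivative* is defined by

$$f(z)-f^*\ge\gamma\,d(z)^{1+\nu}\qquad(z\in Q),\qquad 0<\nu<1. \tag{2.3}$$

These are conditions (2.5) and (2.10) of [1].

Fix $\alpha>0$ and let $\pi_Q$ be the projection onto $Q$. The proximal operator and, for differentiable $f$, the gradient projection operator are

$$Px=\operatorname{argmin}\{\tfrac12|z-x|^2+\alpha f(z):z\in Q\},\qquad Gx=\pi_Q(x-\alpha\nabla f(x)).$$

We use the following textbook facts, none of which involves sharpness.

(a) The optimality condition for $y=Px$ is

$$\langle x-y,z-y\rangle\le\alpha\,(f(z)-f(y))\qquad(z\in Q). \tag{2.4}$$

For $f=0$ it is the usual inequality for $\pi_Q$. Adding (2.4) for two points gives $|Px-Px'|^2\le\langle x-x',Px-Px'\rangle$, so $P$ is nonexpansive (Moreau [4]).

(b) The function $d$ is 1-Lipschitz. Outside $X^*$ it is continuously differentiable, with gradient $(x-\pi x)/d(x)$. Every point of the segment $[\pi x,x]$ has projection $\pi x$.

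(c) A differentiable convex function has a continuous gradient [5, Corollary 25.5.1]. Hence $G$ is continuous. Its fixed points are exactly the points of $X^*$.

## 3. FINITE CONVERGENCE OF THE CONTINUOUS PROXIMAL METHOD

The continuous proximal method is

$$\dot x+x=Px,\qquad x(t_0)=x^0\in\mathbb R^n. \tag{3.1}$$

Since $P$ is Lipschitz, there is a unique trajectory, defined for all $t\ge t_0$. As in [1], finite convergence means that $x+\dot x$ belongs to $X^*$ at some finite time. We first prove the inequality on which all four theorems depend.

**Lemma 1.** *Under the sharpness condition* (2.2), *for every $x\in\mathbb R^n$,*

$$|Px-\pi x|\le(d(x)-\alpha\gamma)_+. \tag{3.2}$$

**Proof.** Suppose first that $d(x)\le\alpha\gamma$. For $z\in Q$ we have $|z-x|\ge|d(z)-d(x)|$ and $\alpha(f(z)-f^*)\ge d(x)d(z)$. Therefore

$$\tfrac12|z-x|^2+\alpha(f(z)-f^*)\ \ge\ \tfrac12(d(z)-d(x))^2+d(x)d(z)\ \ge\ \tfrac12d(x)^2.$$

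The value $\frac12d(x)^2$ is attained at $z=\pi x$, so $Px=\pi x$.

If $d(x)>\alpha\gamma$, let $x'$ be the point of $[\pi x,x]$ at distance $\alpha\gamma$ from $\pi x$. By the first case $Px'=\pi x'=\pi x$. Hence $|Px-\pi x|\le|x-x'|=d(x)-\alpha\gamma$. $\square$

The first case is a known phenomenon. Rockafellar [6] used the fact that $P$ maps a neighborhood of a unique sharp minimum to that point, and Ferris [3] treated solution sets. The point here is that the triangle inequality suffices to prove it, and that nonexpansiveness turns it into a global estimate.

**Theorem 1.** *Let problem* (2.1) *satisfy* (2.2), *and let $\alpha>0$. Then the trajectory of* (3.1) *satisfies $x(t)+\dot x(t)=\pi x(t)\in X^*$ for all*

$$t\ge t_f=t_0+\Big(\frac{d(x^0)}{\alpha\gamma}-1\Big)_+.$$

**Proof.** Whenever $d(x)>\alpha\gamma$, fact (b) and Lemma 1 give

$$\frac{d}{dt}\,d(x)=\Big\langle\frac{x-\pi x}{d(x)},\,Px-x\Big\rangle\le|Px-\pi x|-d(x)\le-\alpha\gamma.$$

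So $d(x(t))\le\alpha\gamma$ for all $t\ge t_f$. For these $t$, Lemma 1 yields $x+\dot x=Px=\pi x$. $\square$

Example (1.1) shows that $t_f$ cannot be reduced.

## 4. FINITE CONVERGENCE OF THE CONTINUOUS GRADIENT PROJECTION METHOD

Let $f$ now be differentiable on $\mathbb R^n$, and consider

$$\dot x+x=Gx,\qquad x(t_0)=x^0\in\mathbb R^n. \tag{4.1}$$

Solutions exist locally by Peano's theorem. We do not need their uniqueness.

Fix $x^*\in X^*$ and split $f-f^*$ into a linear part and a remainder:

$$\ell(z)=\langle\nabla f(x^*),z-x^*\rangle,\qquad h=f-f^*-\ell,\qquad Sx=x-\alpha\nabla h(x).$$

The function $h$ is convex. We have $h\ge0$ on $\mathbb R^n$ by convexity of $f$, and $\ell\ge0$ on $Q$ by optimality of $x^*$.

**Lemma 2.** *Under* (2.2), *the map $S$ fixes every point of $X^*$, and for every $x\in\mathbb R^n$*

$$d(Gx)\le(d(Sx)-\alpha\gamma)_+. \tag{4.2}$$

**Proof.** On $X^*$ the nonnegative functions $\ell$ and $h$ have zero sum, so both vanish. Thus $h$ attains its global minimum there, $\nabla h=0$ on $X^*$, and $S$ fixes $X^*$.

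For $z\in Q$ and $0<s\le1$, apply (2.2) at $\pi z+s(z-\pi z)$. As $s\to0$ this gives

$$\gamma s\,d(z)\le s\,\ell(z)+o(s),$$

so $\ell\ge\gamma d$ on $Q$. Hence the problem of minimizing $\ell$ on $Q$ has the same solution set $X^*$ and is sharp with the same $\gamma$. By completing the square, its proximal operator is $w\mapsto\pi_Q(w-\alpha\nabla f(x^*))$. This operator sends $Sx$ to $Gx$, and Lemma 1 gives (4.2). $\square$

The constancy of $\nabla f$ on $X^*$ is due to Mangasarian [7], and the first-order description of sharpness to Burke and Ferris [8]. Both were reproved above in the form we need. The Lyapunov function in the next proof is taken from [1].

**Theorem 2.** *Let problem* (2.1) *satisfy* (2.2), *let $f$ be differentiable on $\mathbb R^n$, and let $\alpha>0$. Then every maximal solution of* (4.1) *is defined for all $t\ge t_0$, and $x(t)+\dot x(t)\in X^*$ for all $t$ outside a set of finite measure. In particular, $x(t_f)+\dot x(t_f)\in X^*$ for some finite $t_f$.*

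**Proof.** Put $V(x)=\frac12|x-x^*|^2+\alpha h(x)\ge0$. The projection inequality for $Gx=x+\dot x$, tested at $x^*$, reads

$$\langle\dot x+\alpha\nabla h(x),\ \dot x+x-x^*\rangle\le-\alpha\,\ell(Gx)\le0.$$

Expanding the left side and using $\langle\nabla h(x),x-x^*\rangle\ge h(x)\ge0$, we get

$$\frac{d}{dt}V(x)\le-|\dot x|^2=-|Gx-x|^2. \tag{4.3}$$

So the solution stays in the compact set $K=\{x:V(x)\le V(x^0)\}$ and exists for all $t\ge t_0$.

The set $U=\{x:d(Sx)<\alpha\gamma\}$ is open. By Lemma 2, it contains $X^*$ and $G(U)\subset X^*$. The compact set $K\setminus U$ contains no fixed point of $G$, so $|Gx-x|\ge\varepsilon$ on it for some $\varepsilon>0$. By (4.3), the total time spent outside $U$ is at most $V(x^0)/\varepsilon^2$. At all other times $x+\dot x=Gx\in X^*$. $\square$

## 5. ITERATIVE PROCESSES

In discrete time the two lemmas need only be iterated. We begin with the proximal method

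$$x^{k+1}=Px^k,\qquad x^0\in\mathbb R^n. \tag{5.1}$$

Its finite termination goes back to Rockafellar [6] and Ferris [3]. Bertsekas [9, Section 5.1] gives a short subgradient proof that each step either reaches $X^*$ or lowers $d$ by at least $\alpha\gamma$. That is the closest earlier argument to ours, and it already yields the count below.

**Theorem 3.** *Let problem* (2.1) *satisfy* (2.2), *and let $\alpha>0$. Then the sequence* (5.1) *satisfies $x^k\in X^*$ for all $k\ge d(x^0)/(\alpha\gamma)$.*

**Proof.** By Lemma 1, $d(x^{k+1})\le(d(x^k)-\alpha\gamma)_+$. $\square$

We turn to the gradient projection method

$$x^{k+1}=Gx^k,\qquad x^0\in\mathbb R^n. \tag{5.2}$$

Polyak [2] proved finite termination for a unique sharp minimum. Al-Homidan, Ansari and Nguyen [10] treat variational inequalities. Under additional monotonicity assumptions, they sum squared steps and obtain a bound quadratic in the initial distance. Lemma 2 gives the same linear bound as for the proximal method.

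**Theorem 4.** *Let problem* (2.1) *satisfy* (2.2), *let $\nabla f$ be $L$-Lipschitz on $\mathbb R^n$, and let $0<\alpha\le2/L$. Then the sequence* (5.2) *satisfies $x^k\in X^*$ for all $k\ge d(x^0)/(\alpha\gamma)$.*

**Proof.** The map $S$ is nonexpansive. This is classical (see [11]), and we recall the reason. If $h\in C^2$, the Jacobian $I-\alpha\nabla^2h$ is symmetric with spectrum in $[1-\alpha L,1]\subset[-1,1]$. The general case follows by mollifying $h$, which preserves convexity and the constant $L$, and passing to the limit.

Since $S$ fixes $\pi x$, we have $d(Sx)\le|Sx-\pi x|\le d(x)$. Now (4.2) gives $d(x^{k+1})\le(d(x^k)-\alpha\gamma)_+$. $\square$

The bounds of Theorems 3 and 4 are attained for $f(x)=\gamma x$ on $Q=[0,\infty)$ with $x^0>0$. There both methods read $x^{k+1}=(x^k-\alpha\gamma)_+$.

**Remark.** If $\nabla f$ is $L$-Lipschitz only on $Q$, Theorem 4 holds with the count started at $x^1\in Q$. Indeed, let $A$ be the affine hull of $Q$. Since $\pi_Q=\pi_Q\pi_A$, from $x^1$ on the process coincides with the one for the restriction of $f$ to $A$. We may therefore assume that $Q$ has interior points. The mollification argument applies near the segment joining any two of them, so by continuity $S$ is nonexpansive on $Q$. The proof uses this only for the points $x^k,\pi x^k\in Q$.

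## 6. A SMOOTH MINIMUM WITH A SHARP DERIVATIVE

Example (1.2) already contradicts Theorems 1 and 3 of [1] under condition (2.3). Theorem 2 of [1] assumes in addition that $\nabla f$ is Hölder continuous with exponent $\kappa>\nu$. The following example has a constant gradient, so it satisfies this assumption as well.

**Theorem 5.** *Let $0<\nu<1$ and $\alpha>0$, and take*

$$Q=\{(u,v)\in\mathbb R^2:|u|^{1+\nu}\le v\le1\},\qquad f(u,v)=v.$$

*Then $X^*=\{0\}$ and* (2.3) *holds. If the first coordinate of $x^0$ is positive, then no iterate of* (5.1) *or* (5.2) *belongs to $X^*$. For the same $x^0$, neither $x(t)$ nor $x(t)+\dot x(t)$ ever belongs to $X^*$ in* (3.1) *or* (4.1).

**Proof.** On $Q$ we have $|(u,v)|\le|u|+v\le2v^{1/(1+\nu)}$. Thus $X^*=\{0\}$, and (2.3) holds with $\gamma=2^{-1-\nu}$. Since $f$ is linear, $Px=Gx=\pi_Q(x-(0,\alpha))$.

We claim that $b_1>0$ implies $y_1>0$ for $y=\pi_Q(b)$. If $y_1<0$, the point $(-y_1,y_2)\in Q$ would be closer to $b$. If $y_1=0$, take $z=(s,\max\{y_2,s^{1+\nu}\})\in Q$ with small $s>0$. Then

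$$\langle b-y,z-y\rangle=b_1s+O(s^{1+\nu})>0,$$

contrary to the projection inequality. This proves the claim, and with it the statement about the iterates.

In continuous time, the first coordinate $u$ of $x$ satisfies $\dot u>-u$ as long as $u>0$. Hence $u(t)\ge u(t_0)e^{-(t-t_0)}>0$ for all $t\ge t_0$. By the claim, the first coordinate of $x+\dot x$ is positive too. $\square$

The error in [1] occurs after inequalities (3.13), (4.13) and (5.7) there. The ratio $|y-x|/d(y)$, with $y=Px$ or $y=Gx$, is taken to be bounded. In example (1.2) it equals $\alpha(1+\nu)|y|^{\nu-1}$, which tends to infinity as $y\to0$.

For the proximal iteration, what survives under (2.3) is the known superlinear rate [9, Section 5.1]. Put $y=Px$ and $z=\pi y$ in (2.4). Since $\langle\pi x-\pi y,y-\pi y\rangle\le0$, we get

$$\alpha\gamma\,d(y)^{1+\nu}\le\langle x-y,y-\pi y\rangle\le(d(x)-d(y))\,d(y).$$

It follows that

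$$d(x^{k+1})+\alpha\gamma\,d(x^{k+1})^\nu\le d(x^k).$$

So $d(x^k)\to0$ with order at least $1/\nu$, and (1.2) shows that this order cannot be improved.

## LITERATURE CITED

1. A.S. Antipin, On finite convergence of processes to a sharp minimum and to a smooth minimum with a sharp derivative, *Differential Equations*, **30**, No. 11, 1703–1713 (1994); revised version of 14 February 2003.

2. B.T. Polyak, *Introduction to Optimization* [in Russian], Moscow (1983).

3. M.C. Ferris, *Mathematical Programming*, **50**, 359–366 (1991).

4. J.-J. Moreau, *Bull. Soc. Math. France*, **93**, 273–299 (1965).

5. R.T. Rockafellar, *Convex Analysis*, Princeton (1970).

6. R.T. Rockafellar, *SIAM Journal on Control and Optimization*, **14**, 877–898 (1976).

7. O.L. Mangasarian, *Operations Research Letters*, **7**, 21–26 (1988).

8. J.V. Burke and M.C. Ferris, *SIAM Journal on Control and Optimization*, **31**, 1340–1359 (1993).

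9. D.P. Bertsekas, *Convex Optimization Algorithms*, Athena Scientific, Belmont (2015).

10. S. Al-Homidan, Q.H. Ansari, and L.V. Nguyen, Finite convergence analysis and weak sharp solutions for variational inequalities, arXiv:1705.03271 (2017).

11. J.-B. Baillon and G. Haddad, *Israel Journal of Mathematics*, **26**, 137–150 (1977).
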